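# On the Cost of the Historical Prior in Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) methods often add their previous gradient estimate to the $q$ random directions that they query in $\mathbb R^d$. The resulting algorithm, History-PRGF, is known to match the convergence bound of the random gradient-free (RGF) method over a wide range of learning rates. That guarantee assumes smoothness and depends on the radius of the initial level set, so it does not say whether reusing the past can do harm. We show that it can. On smooth convex functions, History-PRGF with learning rate $1/L$ can be slower than RGF by a factor of order $\sqrt{d/q}$, once $q$ is at least logarithmic in the number of iterations. We complement this with a guarantee in terms of the initial distance to a minimizer. In the same regime, the slowdown is at most of order $d/q$, only constant learning rates of order $q/(dL)$ avoid it, and a linear warm-up removes it. Finally, on a non-smooth convex function of two coordinates, History-PRGF can stay trapped for $\exp(\Omega(d/q))$ iterations, with either constant or diminishing learning rates.

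## 1 Introduction

Zeroth-order (ZO) optimization is used when an objective can be evaluated but not differentiated, as in black-box adversarial attacks [6] and reinforcement learning [11]. Its basic method is random gradient-free (RGF) descent [9, 12], which estimates the gradient along $q$ random directions. In dimension $d$, RGF needs about $d/q$ times as many iterations as gradient descent.

Prior information can reduce this cost [6, 10, 11]. The historical prior is especially attractive because it needs no surrogate model: one simply queries the direction of the last update again. Meier et al. [11] proposed a subspace estimator of this kind and analyzed it on linear functions. Cheng, Wu and Zhu [2] named the method History-PRGF and analyzed it on $L$-smooth convex functions. For every learning rate between about $q/(dL)$ and $1/L$, their bound matches their bound for optimally tuned RGF. It appears that the prior buys robustness at the price of one query per iteration.

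However, as Ryabchenko et al. [14] note, that analysis needs a bounded level set. RGF needs only the initial distance to a minimizer, and it also converges without smoothness. Both properties come from its mean update being parallel to the gradient, which is not true of History-PRGF. The method of [14] avoids bias by changing the estimator, and so leaves two questions about History-PRGF itself: *can the historical prior make convergence slower than using no prior?* and *how much slower?*

In this paper we address both questions. First, we construct a smooth convex function on which History-PRGF with learning rate $1/L$ is slower than RGF by a factor $\Omega(\sqrt{d/q})$. With $q$ of order $\log d$, this is $\Omega(\sqrt{d/\log d})$. No adversary chooses the priors. The algorithm accumulates its own sampling noise and follows it away from the minimizer.

Then, we prove a convergence bound that needs no bounded level set. Together, the two bounds show that the range of learning rates in [2] is far from uniform: only its lower end recovers the guarantee of RGF. Increasing the learning rate linearly at the start restores that guarantee on the whole range.

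Finally, we show that the cost can be exponential without smoothness. This case is relevant because the attack losses used with History-PRGF in [2] are non-smooth. Convex counterexamples are known for steepest descent [16], Adam [13] and sign descent [7]. Like that of [16], ours is built from a positively homogeneous function of two variables. To our knowledge, these are the first separations between History-PRGF and RGF in this direction, and the upper bound is the first for History-PRGF on general smooth convex functions in terms of the initial distance.

## 2 Setups

**Problem class.** The objective $f:\mathbb R^d\to\mathbb R$ is convex and has a minimizer $x^*$. It is $L$-smooth in Section 3. It is Lipschitz in Section 4, where $\nabla f$ denotes any subgradient at points of non-differentiability. We write
$$\nabla_t=\nabla f(x_t),\qquad \delta_t=f(x_t)-f(x^*),\qquad R=\|x_0-x^*\|.$$
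We use $\mathbb E_t$ for expectation given the history before iteration $t$. The letters $c,C$ denote positive absolute constants.

**Oracle and algorithms.** As in [2], one query returns one exact directional derivative. Let $d\ge4$ and $1\le q\le d-2$. Both algorithms update $x_{t+1}=x_t-\eta_tg_t$.

In RGF, $g_t$ is the projection of $\nabla_t$ onto a uniformly random $q$-dimensional subspace.

History-PRGF starts from a unit vector $p_0$. In iteration $t$ it draws a uniformly random $q$-dimensional subspace $U_t$ of $p_t^\perp$ and sets
$$m_t=\langle\nabla_t,p_t\rangle p_t,\qquad w_t=P_{U_t}\nabla_t,\qquad g_t=m_t+w_t,\qquad p_{t+1}=g_t/\|g_t\|.$$
If $g_t=0$, it keeps $p_{t+1}=p_t$. We put
$$\rho=\frac q{d-1},\qquad h_t=L\eta_t.$$
For a constant learning rate we write $h=L\eta$ and $K=h/\rho$.

**Known guarantees.** The following bounds are standard (cf. [9, 12]).

**Proposition 1** (RGF; proof in Appendix A.1). *If $f$ is $L$-smooth and $\eta_t=1/L$, then RGF satisfies $\mathbb E[\delta_T]\le \frac{dLR^2}{2qT}$. If $f$ is $G$-Lipschitz, then*
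$$\mathbb E\Big[\min_{t<T}\delta_t\Big]\le\frac{(d/q)R^2+G^2\sum_{t<T}\eta_t^2}{2\sum_{t<T}\eta_t}.$$

For History-PRGF, [2, Theorem 3] gives $\mathbb E[\delta_T]=O(LR_{\rm lev}^2/(\rho T))$ when $\rho\le h\le1$ and $T\ge2\lceil d/q\rceil$. Here $R_{\rm lev}=\sup\{\|x-x^*\|:f(x)\le f(x_0)\}$, which can be arbitrarily larger than $R$.

**History-PRGF as a momentum method.** All our proofs start from the following description. Let $\nabla_t^\perp=\nabla_t-m_t$.

**Lemma 1** (Proof in Appendix A.2). *We have*
$$w_t=\xi_t\nabla_t^\perp+\nu_t,\qquad \nu_t=\sqrt{\xi_t(1-\xi_t)}\,\|\nabla_t^\perp\|\,\omega_t .$$
*Given the history, $\xi_t\sim\mathrm{Beta}(\frac q2,\frac{d-1-q}2)$, and $\omega_t$ is an independent uniform unit vector in a $(d-2)$-dimensional subspace orthogonal to $p_t$ and $\nabla_t$. Moreover,*
$$\|g_t\|^2=\langle\nabla_t,g_t\rangle=\|m_t\|^2+\|w_t\|^2=(1-\xi_t)\|m_t\|^2+\xi_t\|\nabla_t\|^2.\tag{1}$$
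*If $f$ is $L$-smooth and $h_t\le1$, then*
$$\delta_t-\delta_{t+1}\ge\eta_t(1-h_t/2)\|g_t\|^2,\tag{2}$$
*and $m_{t+1}=\beta_{t+1}g_t$, where*
$$\beta_{t+1}=1-\frac{\langle\nabla_t-\nabla_{t+1},g_t\rangle}{\|g_t\|^2}\in[1-h_t,1].\tag{3}$$

Throughout, $0/0$ is read as $0$. By (3), the momentum coefficient is close to $1$ whenever the curvature along the last update is small.

## 3 History-PRGF on smooth convex functions

### 3.1 A polynomial slowdown

**Theorem 1** (Lower bound; proof in Appendix B.1). *Let $L,R>0$, and let the learning rate be constant. Suppose*
$$C\rho\le h\le1,\qquad T\ge\rho^{-8},\qquad q\ge C\log T.$$
*There are an $L$-smooth convex $f$ with a unique minimizer and a point $x_0$ at distance $R$ from it with the following property. For every $p_0$ with $\langle p_0,\nabla_0\rangle^2\le\rho\|\nabla_0\|^2$, History-PRGF satisfies*
$$\delta_T\ge c\,\sqrt K\cdot\frac{LR^2}{\rho T}$$
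*with probability at least $1-1/T$.*

*Sketch of the proof.* At first the function is nearly flat in all directions but one. Then $\beta_t\approx1$ for about $(h\rho)^{-1/2}$ iterations, and the noise $\nu_t$ accumulates in $g_t$. It moves the iterate a distance of order $K^{1/4}R$, although $f$ decreases at every step. Later the iterate enters a region where most directions have curvature of order $L$. There the momentum is damped, and the iterate has to travel back at the speed of RGF.

**Remark 1.** For $h=1$, the error exceeds that of RGF on the same instance by a factor $\Omega(\sqrt{d/q})$, by Proposition 1. This is consistent with [2] because $R_{\rm lev}\gg R$ in the example.

**Remark 2.** Any fixed $p_0$ meets the condition of the theorem after a rotation of the instance. A uniformly random $p_0$ meets it with probability at least $1-2e^{-q/2}$.

### 3.2 Convergence in terms of the initial distance

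We next bound the slowdown from above. We allow the learning rate to increase, because this also yields a remedy.

**Theorem 2** (Upper bound; proof in Appendix B.2). *Let $f$ be convex and $L$-smooth. Suppose that $0<h_t\le h\le1$ and that, for some $\alpha\in[0,\frac12]$,*
$$0\le h_{t+1}-h_t\le\alpha\rho\min\{\rho,h_t\}\quad\text{for all }t.$$
*Put $\kappa=16h/q+56\alpha$. For every $p_0$ and $T\ge1$, History-PRGF satisfies*
$$\mathbb E[\delta_T]\le2LR^2\left(\frac{4(1+10h_0/\rho)}{\sum_{t<T}\min\{\rho,h_t\}}\right)^{\frac1{1+\kappa}}.$$

*Sketch of the proof.* As in the analysis of inertial methods [1], we follow the positive part of the outward momentum $Z_t=-\langle m_t,x_t-x^*\rangle$. The difficulty is that $\beta_t$ is correlated with the noise, so the noise need not average out. We treat $(Z_t)_+$ as a queue that is drained at rate $\rho\delta_t$, in the spirit of Kingman's bound [8]. This bounds the relative growth of a distance potential by $\kappa$ times the relative decrease of the error. A weighted geometric mean of the two is then a supermartingale. Product potentials of this kind are used for greedy approximation in [4].

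To compare the two theorems, fix $d,q,h,T,p_0$. Let $S$ be the supremum of $\rho T\,\mathbb E[\delta_T]/(LR^2)$ over smooth convex instances. For RGF with learning rate $1/L$, the corresponding quantity is at most $1$.

**Corollary 1** (Constant learning rates; proof in Appendix B.3). *If $h\le1$, $T\ge\max\{\rho^{-8},1/h\}$ and $q\ge C\log T$, then*
$$c\max\{K^{1/2},K^{-1}\}\le S\le C\max\{K,K^{-1}\}.$$
*In this regime, History-PRGF matches the guarantee of tuned RGF up to a constant factor if and only if $\eta=\Theta(q/(dL))$.*

**Remark 3.** For $h=\rho$, Theorem 2 has $\kappa=16/(d-1)$. It therefore gives $\mathbb E[\delta_T]=O(LR^2/(\rho T))$ for every $q\ge1$ and all $T\le e^{d}$.

Choosing $h=\rho$ requires knowing $L$, which robustness to the learning rate was meant to avoid. The next schedule does not use $L$.

**Corollary 2** (Warm-up; proof in Appendix B.3). *Let $T\ge2$ and $T_w=56\rho^{-2}\log T$. Suppose $T\ge4T_w$ and $q\ge16\log T$. For every $\eta\in[\rho/L,1/L]$, History-PRGF with*
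$$\eta_t=\eta\min\{1,\rho+t/T_w\}$$
*satisfies $\mathbb E[\delta_T]\le C\,\frac{dLR^2}{qT}$.*

## 4 Extension to non-smooth functions

Without a prior the method is RGF, and with a perfect prior at every step it is the subgradient method. Both converge on Lipschitz convex functions. History-PRGF can be exponentially slower than either.

**Theorem 3** (An exponentially long trap; proof in Appendix C). *There is a convex $21$-Lipschitz function $f$ of two coordinates, attaining its minimum, with the following property. Take any $d,q$ and any positive learning rates with*
$$\eta_{t+1}/\eta_t\to1,\qquad \limsup_t\eta_t<1/100.$$
*Then there is $x_0\in\mathbb R^d$ such that History-PRGF with $p_0=\nabla_0/\|\nabla_0\|$ satisfies, for all $T\ge1$,*
$$\Pr\Big(\min_{t\le T}\delta_t\ge\tfrac12\Big)\ge1-CTe^{-cd/q}.$$

*Sketch of the proof.* Along the line spanned by $p_t$, the iterates follow a cycle of period three. The update of $p_t$ depends only on the directions of the three gradients, so a small gradient counts as much as a large one. We choose $f$ so that the line has no net drift when it is at a certain distance, proportional to $\eta_t$, from a non-optimal kink. This equilibrium is stable, and the fluctuations per step have size $O(\rho)$.

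**Remark 4.** For a constant learning rate, the construction has $R=O(1)$. With a small enough absolute constant $\eta$, RGF then reaches expected best error $1/10$ in $O(d/q)$ iterations. For $\eta_t=(t+1)^{-1/2}$, it has $R=O(\sqrt{d/q})$, and RGF needs $O((d/q)^4)$ iterations. In both cases History-PRGF needs $\exp(\Omega(d/q))$.

## 5 Conclusion and discussion

The historical prior has a worst-case cost. The cost is polynomial in $d/q$ on smooth convex functions, where a warm-up removes it, and it can be exponential on non-smooth ones.

The analysis has three limitations. 1) Corollary 1 determines which learning rates cause a slowdown, but leaves its exponent between $1/2$ and $1$. 2) For $q$ below order $\log T$, Theorem 1 does not apply, and we do not know whether the loss $16h/q$ in the exponent of Theorem 2 is necessary. 3) The lower bounds use designed instances and very conservative constants, and we have not tested how often these effects occur in applications.

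## A Supplemental materials for Section 2

### A.1 Proof of Proposition 1

For RGF,
$$\mathbb E_t\|x_{t+1}-x^*\|^2=\|x_t-x^*\|^2-\frac qd\left(2\eta_t\langle\nabla_t,x_t-x^*\rangle-\eta_t^2\|\nabla_t\|^2\right).$$
In the smooth case, use $\langle\nabla_t,x_t-x^*\rangle\ge\delta_t+\|\nabla_t\|^2/(2L)$, sum over $t$, and note that $\delta_t$ is non-increasing. In the Lipschitz case, use $\langle\nabla_t,x_t-x^*\rangle\ge\delta_t$ and sum. ∎

### A.2 Proof of Lemma 1

Suppose $\nabla_t^\perp\ne0$, and put $\xi_t=\|w_t\|^2/\|\nabla_t^\perp\|^2$. This is the squared length of a random projection of a unit vector, so it has the stated Beta law. Since $\langle w_t,\nabla_t^\perp\rangle=\|w_t\|^2$, the vector $\nu_t=w_t-\xi_t\nabla_t^\perp$ is orthogonal to $\nabla_t^\perp$ and has the stated norm.

Orthogonal maps fixing $p_t$ and $\nabla_t^\perp$ preserve both $\xi_t$ and the law of $U_t$. This gives the law of $\omega_t$ and its independence. If $\nabla_t^\perp=0$, define $\xi_t,\omega_t$ using any unit vector in $p_t^\perp$ instead.

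Eq. (1) holds because $g_t$ is an orthogonal projection of $\nabla_t$. Eq. (2) follows from smoothness and (1). Finally, $m_{t+1}=\langle\nabla_{t+1},g_t\rangle g_t/\|g_t\|^2$, and convexity and smoothness give $0\le\langle\nabla_t-\nabla_{t+1},g_t\rangle\le h_t\|g_t\|^2$. This proves (3). ∎

### A.3 Standard probabilistic facts

Let $\omega$ be a uniform unit vector in $\mathbb R^D$, and let $\xi$ be the squared length of its projection onto an $n$-dimensional subspace. We use the following facts (for the tail bound, see [15, Lemma 5.3.2]):
$$\mathbb Ee^{\langle u,\omega\rangle}\le e^{\|u\|^2/(2D)},\qquad \mathbb E\xi=\frac nD,\qquad \mathrm{Var}\,\xi\le\frac{2n}{D^2},\qquad \Pr\Big(\Big|\xi-\frac nD\Big|>\frac n{3D}\Big)\le2e^{-cn}.\tag{4}$$
Each squared coordinate of $\omega$ has sub-exponential norm $O(1/D)$. Hence $\|\xi\|_{\psi_1}=O(n/D)$.

## B Supplemental materials for Section 3

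### B.1 Proof of Theorem 1

Put $b_t=(1-\xi_t)\beta_t\in[0,1]$ and $B_{j,t}=\prod_{i=j+1}^tb_i$. By Lemma 1, $g_t=b_tg_{t-1}+\xi_t\nabla_t+\nu_t$. Thus, for $j\le t$,
$$g_t=B_{j,t}g_j+\sum_{i=j+1}^tB_{i,t}\xi_i\nabla_i+N_{j,t},\qquad N_{j,t}:=\sum_{i=j+1}^tB_{i,t}\nu_i.\tag{5}$$
From $b_i\le1-\xi_i$ and (1),
$$\sum_{i\le t}B_{i,t}\xi_i\le1,\qquad B_{j,t}\|g_j\|\le\|g_t\|,\qquad \|g_t\|^2\ge\sum_{i\le t}B_{i,t}^2\xi_i\|\nabla_i\|^2.\tag{6}$$

The weights in $N_{j,t}$ depend on the noise. The next lemma handles this by Gaussian mixing, as for self-normalized martingales [3].

**Lemma 2.** *Fix $j\le t<T$. Let $\Pi$ be an orthogonal projector of rank at most $n$, determined by iterations $0,\dots,j$. With probability at least $1-T^{-4}$,*
$$\|\Pi N_{j,t}\|^2\le\frac{4(n+5\log T)}{d-2}\|g_t\|^2.$$

*Proof.* Let $D=d-2$, $A_i=\Pi N_{j,i}/\|g_i\|$ and $X_i=\frac D4\|A_i\|^2$. Then $A_i=aA_{i-1}+a'\Pi\omega_i$, where $a=b_i\|g_{i-1}\|/\|g_i\|$ and $a'=\|\nu_i\|/\|g_i\|$. By (1), $a^2+a'^2\le1$, and $a,a'$ are determined by the history and $\xi_i$.

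Condition on the history and $\xi_i$. Let $G$ be a standard Gaussian vector in the range of $\Pi$. By (4),
$$
\begin{aligned}
\mathbb E_{\omega_i}e^{X_i}&=\mathbb E_G\mathbb E_{\omega_i}e^{\sqrt{D/2}\,\langle G,A_i\rangle}
\le\mathbb E_Ge^{a\sqrt{D/2}\,\langle G,A_{i-1}\rangle+a'^2\|G\|^2/4}\\
&\le(1-a'^2/2)^{-n/2}\exp\frac{a^2X_{i-1}}{1-a'^2/2}
\le\exp\Big(\big(1-\tfrac{a'^2}2\big)X_{i-1}+\tfrac{a'^2}2n\Big)\le e^{X_{i-1}}+e^n.
\end{aligned}
$$
Since $X_j=0$, we get $\mathbb Ee^{X_t}\le Te^n$. Markov's inequality completes the proof. ∎

**The instance.** By scaling, let $L=R=1$, so that $\eta=h$. Write $x=(s,y,z)$, where $s\in\mathbb R$, $z\in\mathbb R^{\lfloor d/100\rfloor}$, and $y$ holds the remaining coordinates. Superscripts denote these blocks.

Let $H_\tau(v)$ equal $\|v\|^2/2$ for $\|v\|\le\tau$, and $\tau\|v\|-\tau^2/2$ otherwise. Define
$$f(x)=F(s,y)+H_\sigma(z),\qquad F(s,y)=\frac{s^2}2+\frac\lambda2\|y\|^2+\frac12H_\tau(y),\qquad x_0=(1,0,0),$$
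where
$$\varepsilon=10^{-9},\qquad\lambda=K^{-1/2},\qquad\tau=\rho^2,\qquad\sigma=\frac{\varepsilon K^{1/4}}{32\rho T}.$$

We take the constant $C$ in the theorem large. Then $K$ is large, $\rho\le1/K$ is small, and $1/T\le\sigma\le\rho^6$. The function $f$ is convex and $1$-smooth, with unique minimizer $0$. Since $f(x_t)\le1/2$, we always have $\|\nabla_t\|\le1$.

**The good event.** With probability at least $1-1/T$, the following hold for all $j\le t<T$.

- **(E1)** $\rho/2\le\xi_t\le2\rho$.
- **(E2)** If $t\ge1$, then $\|\omega_t^z\|^2\ge1/200$ and $|\langle\omega_t^z,N_{0,t-1}^z\rangle|\le\sqrt\rho\,\|N^z_{0,t-1}\|$.
- **(E3)** $\|N_{0,t}^z\|\le\frac14\|g_t\|$.
- **(E4)** $|\langle N_{j,t},u\rangle|\le\varepsilon\sqrt\rho\,\|g_t\|$, where $u$ is the unit vector along the $s$-axis, along $g_j^z$, or along $z_j$.

Indeed, (E1) and (E2) follow from (4), because the subspace containing $\omega_t$ meets the $z$-block in dimension at least $\lfloor d/100\rfloor-2$. Properties (E3) and (E4) follow from Lemma 2. A union bound applies since $q\ge C\log T$. The rest of the proof is deterministic on this event.

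**Phase 1: the noise accumulates.** Let $t_1=\lfloor(h\rho)^{-1/2}/100\rfloor$. It is large, because $(h\rho)^{-1/2}\ge\sqrt K$. Also,
$$h\rho t_1^2\le10^{-4},\qquad h\lambda t_1\le10^{-2},\qquad\rho t_1\le10^{-2}K^{-1/2}.$$

Let $t<t_1$. By (1), (3) and the assumption on $p_0$, we have $\|g_t\|^2\le3\rho(t+1)$. Also $g_0^s=\langle\nabla_0,g_0\rangle=\|g_0\|^2$. So (5) and (E4) give $|g_t^s|\le5\rho(t+1)$, and therefore $s_t\ge1/2$. It follows that $\|\nabla_t^\perp\|^2\ge\frac14-3\rho t_1\ge\frac15$. Hence
$$\|w_t\|^2\ge\rho/10,\qquad\rho/20\le\|\nu_t\|^2\le2\rho.$$

We claim that
$$B_{0,t}\ge\tfrac12,\qquad\|g_t\|^2\ge\rho(t+1)/40\qquad(t<t_1).\tag{7}$$
The first inequality implies the second, by unrolling $\|g_t\|^2=\beta_t^2\|g_{t-1}\|^2+\|w_t\|^2$. If (7) holds at index $i$, then (3) gives
$$1-b_{i+1}\le2\rho+\frac{h(g_i^s)^2}{\|g_i\|^2}+h\lambda+\frac{\tau+2\sigma}{\|g_i\|}\le22\rho+1000h\rho t_1+h\lambda.$$
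The sum of $t_1$ such terms is less than $1/2$. Thus (7) follows by induction.

For $1\le t<t_1$, (E3) gives $\|N^z_{0,t-1}\|\le K^{-1/4}$. By (E2),
$$\|N_{0,t}^z\|^2\ge b_t^2\|N^z_{0,t-1}\|^2-3\rho K^{-1/4}+\frac\rho{4000}\ge b_t^2\|N^z_{0,t-1}\|^2+\frac\rho{8000}.$$
With (7), this gives $\|N^z_{0,t}\|^2\ge\rho t/32000$. By (5) and (6), $\|g_t^z-N^z_{0,t}\|\le\sqrt{3\rho}+\sigma$. At the time $t_0=\lfloor t_1/4000\rfloor$, which is large, we conclude that
$$\|g_{t_0}^z\|\ge\sqrt{\rho t_0}/200.\tag{8}$$

**Phase 2: the displacement persists while $F$ decreases.** Write $F_t=F(s_t,y_t)$, and let $t_2$ be the first time with $F_t\le\sigma$. By Phase 1, $t_2\ge t_1$.

Let $t<\min\{t_2,T\}$. Since $F$ is $\lambda$-strongly convex and $\lambda\ge\sqrt\rho$, Eq. (1) gives
$$\|g_t\|^2\ge\rho\lambda F_t\ge\rho\lambda\sigma\ge16\sigma^2.\tag{9}$$
Since $H_\sigma$ is $\sigma$-Lipschitz, (2) gives
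$$F_t-F_{t+1}\ge\tfrac h2\|g_t\|^2-h\sigma\|g_t\|\ge\tfrac h4\|g_t\|^2.$$

This has two consequences. First, $h\lambda\ge\rho$ gives $F_{t+1}\le(1-\rho^2/4)F_t$. Hence
$$t_2\le5\rho^{-2}\log(1/\sigma)<T,\qquad t_2\sqrt\sigma\le30\rho\log(1/\rho).\tag{10}$$
Second, $h\|g_t\|\le8(\sqrt{F_t}-\sqrt{F_{t+1}})/\sqrt{\rho\lambda}$. Hence
$$h\sum_{t<t_2}\|g_t\|\le6K^{1/4}/\sqrt\rho.\tag{11}$$

Let $u$ be the unit vector along $g^z_{t_0}$. For $t_0\le t<t_2$, Eqs. (5), (6) and (E4) give
$$\langle g_t,u\rangle\ge B_{t_0,t}\|g_{t_0}^z\|-\sigma-\varepsilon\sqrt\rho\,\|g_t\|.$$
Here $B_{t_0,t}$ is nonnegative, and it is at least $1/2$ for $t<t_1$. Also $\|z_{t_0}\|\le ht_0\sqrt{3\rho t_0}$. Summing, and using (8), (10) and (11), we find
$$
\begin{aligned}
r:=\|z_{t_2}\|&\ge h\sqrt{\rho t_0}\Big(\frac{t_1-t_0}{400}-\sqrt3\,t_0\Big)-t_2\sigma-6\varepsilon K^{1/4}\\
&\ge\frac{ht_1\sqrt{\rho t_0}}{500}-1-6\varepsilon K^{1/4}\ \ge\ \varepsilon K^{1/4}.
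\end{aligned}\tag{12}
$$
The last step uses $t_1\ge(h\rho)^{-1/2}/200$ and $t_0\ge10^{-6}(h\rho)^{-1/2}$. In the other direction, (11) gives $r\le6\rho^{-3/4}$.

**Phase 3: the return is slow.** For $t\ge t_2$ we have $f(x_t)\le\sigma(1+r)\le2\sigma r\le\tau^2/4$. So $\|y_t\|\le\tau$, and in this region $F$ is a quadratic with curvature at least $1/2$.

Now let $u$ be the unit vector along $z_{t_2}$. We prove by induction on $t\ge t_2$ that
$$\text{(a)}\quad\langle z_t,u\rangle\ge r/2\quad(t\le T),\qquad\qquad\text{(b)}\quad\|g_t^z\|\le\tfrac12\|g_t\|\quad(t<T).$$
Statement (a) holds at $t_2$, and it implies $\|\nabla_t\|\ge\sigma$. By (3), statement (b) implies $b_{t+1}\le1-h/4$.

Assume (a) up to time $t$ and (b) before time $t$. To prove (b) at time $t$, take the $z$-block of (5) with $j=0$. We bound its four parts as multiples of $\|g_t\|$.

- By (6) and (7), the initial term contributes at most $\|g_0\|/\|g_{t_1-1}\|\le\sqrt{120/t_1}$.
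- By (6) and (9), the gradient terms with $i<t_2$ contribute at most $2\rho\sigma t_2/\sqrt{\rho\lambda\sigma}\le2t_2\sqrt\sigma$.
- For $t_2<i\le t$ we have $B_{i-1,t}\le(1-h/4)B_{i,t}$. Together with (6), this gives
$$\Big(\sum_{i=t_2}^tB_{i,t}\Big)^2\le\frac8h\sum_{i=t_2}^tB_{i,t}^2\le\frac{16\|g_t\|^2}{h\rho\sigma^2}.$$
So the gradient terms with $i\ge t_2$ contribute at most $8/\sqrt K$.
- By (E3), the noise contributes at most $1/4$.

By (10), the total is at most $1/2$ when $K$ is large. This proves (b).

For $t_2\le i\le t$ we have $\|g_i\|\ge\sigma\sqrt{\rho/2}$. So (2) gives
$$h\sum_{i=t_2}^t\|g_i\|\le\frac{2f(x_{t_2})}{\sigma\sqrt{\rho/2}}\le\frac{6r}{\sqrt\rho}.$$
Now use (5) with $j=t_2$, together with (E4) and (12):
$$h\sum_{i=t_2}^t\langle g_i,u\rangle\le4\|g_{t_2}\|+8\rho\sigma T+6\varepsilon r\le4+\frac r4+6\varepsilon r\le\frac r2.$$
This proves (a) at time $t+1$.

Finally,
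$$\delta_T\ge H_\sigma(z_T)\ge\frac{\sigma r}4\ge\frac{\varepsilon^2\sqrt K}{128\,\rho T}.\qquad∎$$

### B.2 Proof of Theorem 2

Normalize so that $L=1$ and $x^*=0$. Put $\mu_t=\min\{\rho,h_t\}$. If $\delta_t=0$, the iterates stop, and the quantities $\Delta$ and $V$ below stay zero. We may therefore assume $\delta_t>0$ in the one-step estimates.

**Step 1: decrease of the error.** Let $\Delta_t=\delta_t-\frac14\|m_t\|^2$. Since $\|\nabla_t\|^2\le2\delta_t$, we have $\delta_t/2\le\Delta_t\le\delta_t$. By (1)–(3),
$$\Delta_t-\Delta_{t+1}\ge\frac{1-(1-h_t)^2}2\|g_t\|^2+\frac{(1-h_t)^2\|g_t\|^2-\|m_t\|^2}4\ge\frac{h_t\|g_t\|^2+\|w_t\|^2}4.$$

Define $\gamma_t\in[0,1]$ by $\mathbb E_t\Delta_{t+1}=(1-\gamma_t)\Delta_t$. We have $\mathbb E_t\|w_t\|^2=\rho\|\nabla_t^\perp\|^2$ and $\|g_t\|\ge\|m_t\|$, so $4\gamma_t\Delta_t\ge\mu_t\|\nabla_t\|^2$. Convexity gives $\delta_t\le\|\nabla_t\|\|x_t\|$. Therefore
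$$\mathbb E_t\|w_t\|^2\le4\gamma_t\delta_t,\qquad\mu_t\delta_t\le4\gamma_t\|x_t\|^2.\tag{13}$$

**Step 2: growth of the distance.** Define
$$Z_t=-\langle m_t,x_t\rangle,\qquad Y_t=-\langle g_t,x_t\rangle,\qquad\Psi_t(z)=\sqrt{z_+^2+\delta_t^2},$$
$$Q_t=\|x_t\|^2+\frac{h_t}\rho\big(4\Psi_t(Z_t)+10\delta_t\big).$$
The function $\Psi_t$ is convex, non-decreasing and $1$-Lipschitz. Its derivative is $(1/\delta_t)$-Lipschitz. We show that
$$\mathbb E_tQ_{t+1}\le(1+\kappa\gamma_t)Q_t.\tag{14}$$

By Lemma 1 and (4),
$$\mathbb E_tY_t\le(1-\rho)Z_t-\rho\delta_t,\qquad \mathrm{Var}_t\,Y_t\le\frac{2\rho}{d-1}\|\nabla_t^\perp\|^2\|x_t\|^2=\frac{2\|x_t\|^2}{d-1}\mathbb E_t\|w_t\|^2.$$
For the variance, the terms $\xi_t\nabla_t^\perp$ and $\nu_t$ are uncorrelated and involve orthogonal components of $x_t$.

Let $\bar Y=(\mathbb E_tY_t)_+$. If $\bar Y>0$, then $Z_t-\bar Y\ge\rho(\bar Y+\delta_t)$. By convexity,
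$$\Psi_t(Z_t)-\Psi_t(\bar Y)\ge\frac{\bar Y}{\Psi_t(\bar Y)}\,\rho(\bar Y+\delta_t)\ge\rho\bar Y.$$
The resulting inequality also holds when $\bar Y=0$. Since $\Psi_t(\bar Y)\le\bar Y+\delta_t$ and $h_{t+1}-h_t\le\rho h_t/2$, it gives
$$h_{t+1}\Psi_t(\bar Y)-h_t\Psi_t(Z_t)\le-\tfrac12\rho h_t\bar Y+(h_{t+1}-h_t)\delta_t.\tag{15}$$

Next, $Z_{t+1}=\beta_{t+1}(Y_t+h_t\|g_t\|^2)$ with $\beta_{t+1}\in[0,1]$, and $\delta_{t+1}\le\delta_t$. Hence $\Psi_{t+1}(Z_{t+1})\le\Psi_t(Y_t)+h_t\|g_t\|^2$. Also $\mathbb E_t\Psi_t(Y_t)\le\Psi_t(\bar Y)+\mathrm{Var}_tY_t/(2\delta_t)$. Using (13) and (2), we obtain
$$
\begin{aligned}
\mathbb E_t\Psi_{t+1}(Z_{t+1})&\le\Psi_t(\bar Y)+\frac{4\gamma_t\|x_t\|^2}{d-1}+h_t\mathbb E_t\|g_t\|^2,\\
\mathbb E_t\|x_{t+1}\|^2&\le\|x_t\|^2+2h_t\bar Y+h_t^2\mathbb E_t\|g_t\|^2,\\
\mathbb E_t\delta_{t+1}&\le\delta_t-\tfrac12h_t\mathbb E_t\|g_t\|^2.
\end{aligned}
$$
Insert these into $Q_{t+1}$ and apply (15). The terms in $\bar Y$ cancel. The coefficient of $\mathbb E_t\|g_t\|^2$ is $h_t^2-h_th_{t+1}/\rho\le0$. What remains is
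$$\mathbb E_tQ_{t+1}-Q_t\le\frac{16h}q\gamma_t\|x_t\|^2+\frac{14(h_{t+1}-h_t)}\rho\delta_t\le\kappa\gamma_t\|x_t\|^2,$$
where the last step uses (13). This proves (14).

**Step 3: the rate.** Let $V_t=(Q_t\Delta_t^\kappa)^{1/(1+\kappa)}$. Weighted geometric means are concave, and $(1+\kappa\gamma)(1-\gamma)^\kappa\le1$ on $[0,1]$. Hence $\mathbb E_tV_{t+1}\le V_t$.

By (13) and Hölder's inequality,
$$\mathbb E\Delta_t-\mathbb E\Delta_{t+1}\ge\frac{\mu_t}4\mathbb E\frac{\Delta_t^2}{Q_t}=\frac{\mu_t}4\mathbb E\frac{\Delta_t^{2+\kappa}}{V_t^{1+\kappa}}\ge\frac{\mu_t}4\frac{(\mathbb E\Delta_t)^{2+\kappa}}{V_0^{1+\kappa}}.$$
So $(\mathbb E\Delta_t)^{-(1+\kappa)}$ increases by at least $\mu_t/(4V_0^{1+\kappa})$ in iteration $t$.

Finally, $|Z_0|\le R^2$ and $\delta_0\le R^2/2$ give $V_0^{1+\kappa}\le R^{2+2\kappa}(1+10h_0/\rho)$. Summing over $t$ and using $\delta_T\le2\Delta_T$ completes the proof. ∎

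### B.3 Proofs of Corollaries 1 and 2

Let $X$ be the fraction inside the parentheses in Theorem 2. Since $X\ge1/T$, we have $X^{1/(1+\kappa)}\le XT^\kappa$. This is at most $e^2X$ whenever $\kappa\le2/\log T$.

For Corollary 1, take $\alpha=0$ to obtain the upper bound. For the lower bound, let $L=R=1$ and $f=H_\sigma(x)$ with $\sigma=1/(2hT)$. Every step has length at most $h\sigma$. So $\|x_T\|\ge1/2$ and $\delta_T\ge1/(8hT)$, which gives $S\ge1/(8K)$. This suffices when $K$ is below the constant in Theorem 1, and that theorem covers larger $K$.

For Corollary 2, let $h=L\eta$. We have $h_{t+1}-h_t\le h/T_w$ and $\min\{\rho,h_t\}\ge\rho h$. So Theorem 2 applies with $\alpha=1/(56\log T)$, and $\kappa\le2/\log T$. Also $h_0/\rho\le1$ and $\sum_{t<T}\min\{\rho,h_t\}\ge\rho T/2$. Hence $X\le88/(\rho T)$. ∎

## C Supplemental materials for Section 4

### C.1 The function and the initialization

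Let
$$\phi(u)=\max\Big\{\frac{u^2}2-80,\ \ u-31,\ \ \frac{(u-16)^2-323}2\Big\},\qquad\zeta(u)=u-\frac{\phi(u)}{\phi'(u)}.$$
At $u=16,0,-1$, respectively, only the first, second and third piece is active. The map $u\mapsto u-\phi'(u)$ cycles through these three points. Using $\zeta'=\phi\phi''/\phi'^2$, we get:

| $u$ | $\phi$ | $\phi'$ | $\phi''$ | $\zeta$ | $\zeta'$ |
|---|---|---|---|---|---|
| $16$ | $48$ | $16$ | $1$ | $13$ | $3/16$ |
| $0$ | $-31$ | $1$ | $0$ | $31$ | $0$ |
| $-1$ | $-17$ | $-17$ | $1$ | $-2$ | $-1/17$ |

Let $\varepsilon>0$ be a sufficiently small absolute constant. Constants in $O(\cdot)$ in Appendices C.1–C.3 do not depend on $\varepsilon$. We may assume $\rho\le\varepsilon^2$, since otherwise the theorem is trivial for a large enough $C$.

Use the coordinates $s=x^{(1)}$ and $v=\varepsilon x^{(2)}$. With $\phi^*$ the convex conjugate of $\phi$, define
$$M(s,v)=\max_{\gamma\in[-18,20]}\{\gamma s-\phi^*(\gamma)v\},\qquad f(x)=\max\{M(s,v),-1\}.$$
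Then $f$ is convex and $21$-Lipschitz. Since $\phi'(-2)=-18$ and $\phi'(20)=20$, we have two formulas.

- If $v>0$ and $u=s/v\in(-2,20)$, then $M=v\phi(u)$. Near the three cycle points, its gradient in $x$ is $\phi'(u)(e_1-\varepsilon\zeta(u)e_2)$.
- If $s>20|v|$, then $M=20(s-14v)>0$. This holds because $\phi^*$ is $20$-Lipschitz on $[-18,20]$ and $\phi^*(20)=280$. The gradient there is $\nabla^\circ=20(e_1-14\varepsilon e_2)$.

In particular, $f$ attains its minimum $-1$ at $(s,v)=(0,1/31)$.

Choose $t_0\ge1$ such that $|\eta_{t+1}/\eta_t-1|\le\varepsilon^4\rho$ and $\eta_t\le1/100$ for all $t\ge t_0-1$. Let $\hat x$ have $(s,v)=\eta_{t_0}(16,1)$ and all other coordinates zero. Set
$$x_0=\hat x+\nabla^\circ\sum_{t<t_0}\eta_t.$$
For $t<t_0$, the point $\hat x+\nabla^\circ\sum_{i=t}^{t_0-1}\eta_i$ has $(s,v)=\eta_{t_0}(16+20a,\,1-280\varepsilon^2a)$ for some $a\ge1/2$. It therefore lies in the region $s>20|v|$.

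Since $p_0$ is parallel to $\nabla^\circ$, the first $t_0$ iterations are exact gradient steps. Thus $x_{t_0}=\hat x$, and $p_{t_0}$ is parallel to $e_1-14\varepsilon e_2$. One can take $t_0=1$ for a constant learning rate, and $t_0$ of order $d/q$ for $\eta_t=(t+1)^{-1/2}$. This gives the distances in Remark 4.

### C.2 One-step estimates

For $t\ge t_0$, write $p_t\parallel e_1+\varepsilon\pi_t$ with $\pi_t\perp e_1$. Define
$$\theta_t=\langle\pi_t,e_2\rangle,\qquad u_t=\frac{s_t}{v_t},\qquad k_t=1-\frac{v_t-\varepsilon^2\theta_t(s_t-5\eta_t)}{\eta_t}.$$
The variable $k_t$ records the position of the line through $x_t$ in direction $p_t$.

Call a time $t=t_0+3j$ *good* if
$$|k_t|\le\varepsilon,\qquad|\theta_t+14|\le\sqrt\varepsilon,\qquad\|\pi_t\|^2\le500,\qquad|u_t-16-17k_t|\le\varepsilon^{3/2}.\tag{16}$$
The time $t_0$ is good, with $k_{t_0}=-154\varepsilon^2$ and $\pi_{t_0}=-14e_2$.

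Consider a step at which $\|\pi_t\|=O(1)$, $k_t=O(\varepsilon)$, and $u_t$ is within $O(\varepsilon)$ of a cycle point. Then $v_t/\eta_t=1-k_t+O(\varepsilon^2)$, so
$$f(x_t)=M(s_t,v_t)\ge-32\eta_t>-\tfrac12.\tag{17}$$

Put $\chi_t=-\zeta(u_t)e_2$. The projection of the gradient onto the prior is $m_t=A_t(e_1+\varepsilon\pi_t)$, where
$$A_t=\phi'(u_t)\frac{1+\varepsilon^2\langle\chi_t,\pi_t\rangle}{1+\varepsilon^2\|\pi_t\|^2}=\phi'(u_t)\big(1+O(\varepsilon^2)\big).$$
Since $w_t\perp p_t$, there is $\tilde w_t\perp e_1$ with $w_t=\varepsilon A_t(\tilde w_t-\varepsilon\langle\pi_t,\tilde w_t\rangle e_1)$. Lemma 1 gives
$$\mathbb E_t\tilde w_t=\rho\big(\chi_t-\pi_t+O(\varepsilon^2)\big),\qquad\|\tilde w_t\|^2=\xi_t\big(\|\chi_t-\pi_t\|^2+O(\varepsilon^2)\big).$$
From $g_t=m_t+w_t$ we obtain
$$\pi_{t+1}=\frac{\pi_t+\tilde w_t}{1-\varepsilon^2\langle\pi_t,\tilde w_t\rangle}=\pi_t+\tilde w_t+\varepsilon^2\langle\pi_t,\tilde w_t\rangle\pi_t+O(\varepsilon^2\xi_t).$$
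In particular $\|\pi_{t+1}\|=O(1)$, and
$$
\begin{aligned}
\mathbb E_t[\theta_{t+1}-\theta_t]&=-\rho\big(\zeta(u_t)+\theta_t+O(\varepsilon^2)\big),\\
\mathbb E_t\big[\|\pi_{t+1}\|^2-\|\pi_t\|^2\big]&=\rho\big(\zeta(u_t)^2-\|\pi_t\|^2+O(\varepsilon^2)\big).
\end{aligned}\tag{18}
$$

Each of these two increments has the form $\langle b,\tilde w_t\rangle+O(\xi_t)$, where $b\perp e_1$ is bounded and determined by the history. By Lemma 1, its absolute value is
$$O\big(\xi_t+\sqrt{\xi_t}\,|\langle b,\omega_t\rangle|\big)=O\big(\xi_t+\langle b,\omega_t\rangle^2\big).$$
By Appendix A.3, both increments have conditional $\psi_1$ norm $O(\rho)$.

The step is parallel to $p_{t+1}$, so $v_{t+1}-v_t=\varepsilon^2\theta_{t+1}(s_{t+1}-s_t)$ exactly. Also $s_{t+1}-s_t=-\eta_t\phi'(u_t)(1+O(\varepsilon^2))$. Consequently,
$$k_{t+1}-k_t=\varepsilon^2(\theta_{t+1}-\theta_t)\Big(\frac{s_t}{\eta_t}-5\Big)+O(\varepsilon^4\rho),\tag{19}$$
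$$u_{t+1}=u_t-(1+k_t)\phi'(u_t)+O(\varepsilon^2).\tag{20}$$
The error term in (19) comes only from the change of the learning rate.

### C.3 The drift over one cycle

Let $t$ be good, and write $k=k_t$. By (19), this variable changes by $O(\varepsilon^2)$ per step. Applying (20) three times gives, for every outcome of the sampling,
$$u_{t+1}=-16k+O(\varepsilon^2),\qquad u_{t+2}=-1-17k+O(\varepsilon^2),\qquad u_{t+3}=16+17k+O(\varepsilon^2).$$
So the one-step estimates apply successively at $t,t+1,t+2$. The last condition in (16) holds automatically at $t+3$.

Up to errors $O(\varepsilon^{3/2})$, the table in Appendix C.1 gives
$$\big(\zeta(u_{t+i})-14\big)_{i=0,1,2}=\Big(-1+\tfrac{51}{16}k,\ \ 17,\ \ -16+k\Big),$$
$$\big(s_{t+i}/\eta_{t+i}-5\big)_{i=0,1,2}=\big(11+k,\ \ -5-16k,\ \ -6-16k\big).$$
The entries of each vector sum to $O(\varepsilon)$. Their inner product is
$$(-11-85+96)+\Big(\tfrac{561}{16}-1-272+250\Big)k+O(\varepsilon^{3/2})=\tfrac{193}{16}k+O(\varepsilon^{3/2}).$$

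Within the cycle, the expected absolute changes of $\theta$ and $\|\pi\|^2$ are $O(\rho)=O(\varepsilon^2)$. We may therefore replace them by their values at time $t$ on the right of (18). Summing (18) and (19) over the cycle, and using $|\theta_t+14|\le\sqrt\varepsilon$, we obtain
$$
\begin{aligned}
\mathbb E_t[k_{t+3}-k_t]&=-\varepsilon^2\rho\big(\tfrac{193}{16}k_t+O(\varepsilon^{3/2})\big),\\
\mathbb E_t[\theta_{t+3}-\theta_t]&=-\rho\big(3(\theta_t+14)+O(\varepsilon)\big),\\
\mathbb E_t\big[\|\pi_{t+3}\|^2-\|\pi_t\|^2\big]&=\rho\big(1134-3\|\pi_t\|^2+O(\varepsilon)\big).
\end{aligned}\tag{21}
$$
All three increments have conditional $\psi_1$ norm $O(\rho)$.

### C.4 Proof of Theorem 3

We use a standard drift argument [5].

**Lemma 3.** *Let $(X_j)$ be adapted, let $J$ be a stopping time, and let $X_0\le a<b$. Suppose that on $\{j<J\}$ the increment $X_{j+1}-X_j$ has conditional $\psi_1$ norm at most $C_1\rho$. Suppose also that its conditional mean there is at most $-c_1\rho$ whenever $X_j\ge a$. Then, for some $c'>0$ depending only on $c_1$ and $C_1$,*
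$$\Pr\Big(\max_{j\le\min\{J,T\}}X_j\ge b\Big)\le(1+T)e^{-c'(b-a)/\rho}.$$

*Proof.* Let $\lambda=c'/\rho$, and let $I$ denote the increment. For small $c'$, we have conditionally $\mathbb Ee^{\lambda I}\le1+\lambda\mathbb EI+O(C_1^2c'^2)$. This is at most $1$ if $X_j\ge a$, and at most $2$ otherwise.

Stop the process at $J$ or when it first reaches $b$. The expectation of $e^{\lambda(X_j-a)}$ then grows by at most $1$ per step. Markov's inequality gives the claim. ∎

Now fix $\varepsilon$ small enough. Let $J$ be the first $j$ for which $t_0+3j$ is not good. Apply Lemma 3 along the times $t_0+3j$ to five processes:

- $\pm k$, with $(a,b)=(\varepsilon/2,\varepsilon)$;
- $\pm(\theta+14)$, with $(a,b)=(\sqrt\varepsilon/2,\sqrt\varepsilon)$;
- $\|\pi\|^2$, with $(a,b)=(400,500)$.

By (21), its hypotheses hold with absolute constants. At $j=J$, one of these five processes exceeds its threshold $b$. Therefore $\Pr(J\le T)\le5(1+T)e^{-c/\rho}$.

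On the complementary event, (17) gives $\delta_t\ge1/2$ for $t_0\le t\le T$. For $t<t_0$ we have $f(x_t)>0$, so $\delta_t>1$. Since $1/\rho\ge d/(2q)$, the theorem follows. ∎
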